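# Twice Epi-Differentiability of Orthogonally Invariant Matrix Functions: A Short Proof by Rotating the Subgradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be an absolutely symmetric function on $\mathbb R^n$ and let $\sigma$ be the singular value map on $m\times n$ matrices. Under convexity, Lipschitz and parabolic assumptions on $f$, He, Kan and Song computed the second subderivative of $f\circ\sigma$ and proved that $f\circ\sigma$ is parabolically regular and twice epi-differentiable. We give a short proof of their theorem from the trace inequalities of Fan and von Neumann and the Taylor series of the matrix exponential. One identity between difference quotients yields all three conclusions. No second-order expansion of eigenvalues or singular values is used. The proof also shows that the formula for the second subderivative needs none of these assumptions on $f$.

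## 1 Introduction

Many models in matrix completion and low-rank estimation take the form
$$\min_{X\in\mathbb M_{m,n}}\ \psi(X)+(f\circ\sigma)(X).\tag{P}$$
Here $\mathbb M_{m,n}$, $n\le m$, is the space of real $m\times n$ matrices with the trace inner product, $\psi$ is twice differentiable, and $\sigma(X)$ lists the singular values of $X$ in nonincreasing order. The function $f\colon\mathbb R^n\to[-\infty,+\infty]$ is absolutely symmetric, that is, unchanged by permutations and sign changes of the coordinates. The functions $f\circ\sigma$ are called orthogonally invariant, and they include the nuclear, spectral and Ky Fan norms. Their first-order theory is due to Lewis [5] and to Lewis and Sendov [7, 8]. Second-order optimality conditions for (P) require their second subderivative.

He, Kan and Song [4, Theorem 5.6 and Proposition 5.7] computed this second subderivative and established parabolic regularity and twice epi-differentiability. They followed the route taken by Mohammadi and Sarabi [11] for symmetric matrices. Their lower estimate rests on Torki's second-order expansion of eigenvalues [13]. Their upper estimate uses the parabolic derivatives $\sigma''$ of Zhang et al. [14], a calculus of second-order tangent sets, chain rules for subderivatives and parabolic subderivatives, and the solution of an equation $\sigma''(X;H,W)=z$ for $W$.

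Liu, Pan and Song [9] treated the Ky Fan norms by reduction to sums of eigenvalues. More recently, Ding, Sarabi and Wang [2, Theorem 3.4] characterized twice epi-differentiability of spectral functions of symmetric matrices without convexity or parabolic assumptions. Their theorem assumes local Lipschitz continuity relative to the domain and does not address parabolic regularity. Its lower estimate again comes from Torki's expansion.

The proof given here needs none of these expansions or chain rules. For a direction $H$, we write down a group of rotations $e^{\tau L}$ whose velocity at $X$ is the part of $H$ tangent to the orbit of $X$. We then apply von Neumann's inequality to the rotated subgradient:
$$\langle e^{\tau L}Y,Z\rangle\le\langle\sigma(Y),\sigma(Z)\rangle\quad\text{for all }Z\in\mathbb M_{m,n}.$$
This gives the lower estimate. Matrices $Z$ that share their singular vectors with $e^{\tau L}Y$ give the upper estimate.

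Several ingredients have earlier sources. Separating the difference quotient of $f$ from that of $f\circ\sigma$, and studying critical directions through equality in the trace inequalities, are steps taken from [11, Propositions 5.3 and 5.4] and [4, Propositions 5.1 and 5.2]. Removing off-diagonal blocks by an infinitesimal rotation is a classical device of perturbation theory. For $\mathcal C^2$ spectral functions, Drusvyatskiy and Paquette [3] used tangent spaces of orbits to derive the Hessian formula of Lewis and Sendov [6]. The contribution of this paper is Proposition 4.1, which compares the nonsmooth difference quotients directly.

Section 2 collects the definitions and the two trace inequalities. Section 3 constructs the rotation and describes critical directions. Section 4 proves the theorem and applies it to (P).

## 2 Preliminaries

### 2.1 Notation

The terminology is that of [4, 12]. Let $g$ be an extended-real-valued function on a Euclidean space, finite at $\bar x$. Its subderivative is
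$$\mathrm dg(\bar x)(w)=\liminf_{\tau\downarrow0,\ w'\to w}\frac{g(\bar x+\tau w')-g(\bar x)}{\tau}.$$
We write $v\in\partial g(\bar x)$ if $g\ge g(\bar x)+\langle v,\cdot-\bar x\rangle$, and $v\in\hat\partial g(\bar x)$ if $\mathrm dg(\bar x)\ge\langle v,\cdot\rangle$. Thus $\partial g(\bar x)\subset\hat\partial g(\bar x)$. The critical cone is
$$K_g(\bar x,v)=\{w:\mathrm dg(\bar x)(w)=\langle v,w\rangle\}.$$

For $\tau>0$ consider the two quotients
$$\Delta^2_\tau g(\bar x\mid v)(w)=\frac{g(\bar x+\tau w)-g(\bar x)-\tau\langle v,w\rangle}{\frac12\tau^2},$$
$$\Delta^2_\tau g(\bar x)(w\mid z)=\frac{g(\bar x+\tau w+\frac12\tau^2z)-g(\bar x)-\tau\,\mathrm dg(\bar x)(w)}{\frac12\tau^2},$$
where the second requires $\mathrm dg(\bar x)(w)$ to be finite. The second subderivative and the parabolic subderivative are
$$\mathrm d^2g(\bar x\mid v)(w)=\liminf_{\tau\downarrow0,\ w'\to w}\Delta^2_\tau g(\bar x\mid v)(w'),\qquad
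\mathrm d^2g(\bar x)(w\mid z)=\liminf_{\tau\downarrow0,\ z'\to z}\Delta^2_\tau g(\bar x)(w\mid z').$$
For $w\in K_g(\bar x,v)$ we abbreviate
$$\mathrm d^2_{\rm p}g(\bar x\mid v)(w)=\inf_z\{\mathrm d^2g(\bar x)(w\mid z)-\langle v,z\rangle\}.$$

The function $g$ is *parabolically regular* at $\bar x$ for $v$ if $\mathrm d^2g(\bar x\mid v)=\mathrm d^2_{\rm p}g(\bar x\mid v)$ on $K_g(\bar x,v)$.

It is *parabolically epi-differentiable* at $\bar x$ if two conditions hold whenever $\mathrm dg(\bar x)(w)$ is finite. First, $\mathrm d^2g(\bar x)(w\mid\cdot)\not\equiv+\infty$. Second, for every $z$ and every $\tau_k\downarrow0$ there are $z_k\to z$ with $\Delta^2_{\tau_k}g(\bar x)(w\mid z_k)\to\mathrm d^2g(\bar x)(w\mid z)$.

It is *twice epi-differentiable* at $\bar x$ for $v$ if $\Delta^2_\tau g(\bar x\mid v)$ epi-converges as $\tau\downarrow0$. By [12, Proposition 7.2], this means that for every $w$ and every $\tau_k\downarrow0$,
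$$\inf_{w_k\to w}\ \limsup_{k\to\infty}\Delta^2_{\tau_k}g(\bar x\mid v)(w_k)\le\mathrm d^2g(\bar x\mid v)(w).\tag{2.1}$$

The following standard facts (cf. [12, Propositions 13.5 and 13.64]) let us work with the first quotient alone.

**Lemma 2.1.** *Let $v\in\hat\partial g(\bar x)$.*

(i) *If $w\notin K_g(\bar x,v)$, then $\mathrm d^2g(\bar x\mid v)(w)=+\infty$, so (2.1) holds.*

(ii) *If $w\in K_g(\bar x,v)$, then $\mathrm d^2_{\rm p}g(\bar x\mid v)(w)$ is the infimum of $\liminf_k\Delta^2_{\tau_k}g(\bar x\mid v)(w_k)$ over all $\tau_k\downarrow0$ and $w_k=w+O(\tau_k)$. In particular, it is at least $\mathrm d^2g(\bar x\mid v)(w)$.*

*Proof.* In case (i), the lower limit of $\frac\tau2\Delta^2_\tau g(\bar x\mid v)(w')$ as $\tau\downarrow0$ and $w'\to w$ is $\mathrm dg(\bar x)(w)-\langle v,w\rangle>0$. In case (ii),
$$\Delta^2_\tau g(\bar x)(w\mid z)-\langle v,z\rangle=\Delta^2_\tau g(\bar x\mid v)(w+\tfrac12\tau z).\tag{2.2}$$
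Hence $\mathrm d^2_{\rm p}g(\bar x\mid v)(w)$ is the infimum over the sequences for which $z_k=2(w_k-w)/\tau_k$ converges. Allowing bounded $z_k$ gives the same infimum, since we can pass to a subsequence that attains the lower limit and along which $z_k$ converges. ∎

### 2.2 Eigenvalues and Singular Values

For a symmetric matrix $C$, the vector $\lambda(C)$ lists its eigenvalues in nonincreasing order. For $Z\in\mathbb M_{m,n}$, put $\Sigma(Z)=\operatorname{diag}(\sigma(Z))\in\mathbb M_{m,n}$, and let $\mathcal O^{m,n}(Z)$ be the set of pairs of orthogonal matrices $(U,V)$ with $Z=U\Sigma(Z)V^T$. We write $Z_{IJ}$ for the submatrix with rows in $I$ and columns in $J$, and $Z_J$ for the columns in $J$.

We use two classical inequalities; see [1, Theorem 1.2.1] and [7, Theorem 4.6].

**Lemma 2.2.** (i) (Fan) *Symmetric matrices $C,D$ of the same size satisfy $\langle C,D\rangle\le\langle\lambda(C),\lambda(D)\rangle$. Equality holds exactly when $C=Q\operatorname{diag}(\lambda(C))Q^T$ and $D=Q\operatorname{diag}(\lambda(D))Q^T$ for a common orthogonal $Q$.*

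(ii) (von Neumann) *Matrices $Z,W\in\mathbb M_{m,n}$ satisfy $\langle Z,W\rangle\le\langle\sigma(Z),\sigma(W)\rangle$. Equality holds exactly when $\mathcal O^{m,n}(Z)\cap\mathcal O^{m,n}(W)\ne\emptyset$.*

Expanding the squares and using (ii) gives $\|\sigma(Z)-\sigma(W)\|\le\|Z-W\|$.

From now on, $f$ is absolutely symmetric and $F=f\circ\sigma$. Thus
$$F(U\operatorname{diag}(z)V^T)=f(z)\quad\text{for all }z\in\mathbb R^n\text{ and all orthogonal }U,V.\tag{2.3}$$
We fix $X,Y\in\mathbb M_{m,n}$ with $F(X)$ finite, and put $x=\sigma(X)$ and $y=\sigma(Y)$. Our only standing assumption is
$$\mathcal O^{m,n}(X)\cap\mathcal O^{m,n}(Y)\neq\emptyset\quad\text{and}\quad y\in\hat\partial f(x).\tag{A}$$
The next observation, which goes back to Lewis [5], shows that (A) covers the setting of [4].

**Lemma 2.3.** *If $Y\in\partial F(X)$, then $y\in\partial f(x)$ and (A) holds.*

*Proof.* Take $(U,V)\in\mathcal O^{m,n}(Y)$. The subgradient inequality at $U\operatorname{diag}(z)V^T$ reads
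$$f(z)\ge f(x)+\langle y,z\rangle-\langle Y,X\rangle.$$
The choice $z=x$ gives $\langle Y,X\rangle\ge\langle y,x\rangle$. So equality holds in von Neumann's inequality, and both claims follow. ∎

We now introduce the curvature term of [4]. Fix any $(U,V)\in\mathcal O^{m,n}(X)\cap\mathcal O^{m,n}(Y)$, with columns $u_j$ and $v_j$. Let $X$ have rank $r$ and distinct nonzero singular values $\mu_1>\dots>\mu_t$. Put
$$\alpha_i=\{s:x_s=\mu_i\},\quad\alpha=\{1,\dots,r\},\quad\beta=\{r+1,\dots,n\},\quad\hat\beta=\{r+1,\dots,m\},$$
and $\Sigma_\alpha(X)=\Sigma(X)_{\alpha\alpha}$. With $\mathcal B(Z)=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix}$, the vectors
$$p_j^\pm=\tfrac1{\sqrt2}(\pm u_j,v_j)\quad(j\le n),\qquad p_j^0=(u_j,0)\quad(n<j\le m)$$
form an orthonormal eigenbasis of $\mathcal B(X)$, with eigenvalues $\pm x_j$ and $0$. Let $P_{\alpha_i}$ have the columns $p_s^+$, $s\in\alpha_i$. Let $P^c_{\alpha_i}$ have the remaining basis vectors as columns, and let $\Lambda_{\alpha_i}$ be the diagonal matrix of their eigenvalues. Define
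$$\begin{aligned}q(H)={}&2\sum_{i=1}^t\Big\langle\Sigma(Y)_{\alpha_i\alpha_i},\,P_{\alpha_i}^T\mathcal B(H)P^c_{\alpha_i}(\mu_iI-\Lambda_{\alpha_i})^{-1}(P^c_{\alpha_i})^T\mathcal B(H)P_{\alpha_i}\Big\rangle\\&+2\Big\langle\Sigma(Y)_{\hat\beta\beta},\,-U_{\hat\beta}^THV_\alpha\Sigma_\alpha^{-1}(X)U_\alpha^THV_\beta\Big\rangle.\end{aligned}\tag{2.4}$$

## 3 Rotations and Critical Directions

The isometry $Z\mapsto U^TZV$ preserves $\sigma$ and $F$, and (2.4) involves $U,V,H$ only through $U^THV$. We may therefore assume in all proofs that
$$U=I,\qquad V=I,\qquad X=\operatorname{diag}(x),\qquad Y=\operatorname{diag}(y).$$
Fix $H\in\mathbb M_{m,n}$ and put $H^\pm_{js}=\frac12(H_{js}\pm H_{sj})$ for $j,s\le n$. **In this section, a fraction with zero denominator stands for $0$.** We first write $q$ in coordinates.

**Lemma 3.1.** *We have*
$$q(H)=\sum_{j,s\le n}\left[\frac{y_s-y_j}{x_s-x_j}(H^+_{js})^2+\frac{y_s+y_j}{x_s+x_j}(H^-_{js})^2\right]+\sum_{s\le n<j}\frac{y_s}{x_s}H_{js}^2.\tag{3.1}$$

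*Proof.* For $s\le n$ let
$$c_s=\sum_{j\le n}\left[\frac{(H^+_{js})^2}{x_s-x_j}+\frac{(H^-_{js})^2}{x_s+x_j}\right]+\sum_{j>n}\frac{H_{js}^2}{2x_s}.$$
The inner products of $\mathcal B(H)p_s^+$ with $p_j^+$, $p_j^-$ and $p_j^0$ are $H^+_{js}$, $-H^-_{js}$ and $H_{js}/\sqrt2$. So for $s\in\alpha$, the coefficient of $y_s$ in (2.4) is $2c_s$. For $s\in\beta$, the coefficient is $-2\sum_{j\in\alpha}H_{sj}H_{js}/x_j$. This is again $2c_s$, because $x_s=0$ and $H_{sj}H_{js}=(H^+_{js})^2-(H^-_{js})^2$. Hence $q(H)=2\sum_sy_sc_s$, and symmetrizing in $j,s\le n$ gives (3.1). ∎

Define a block diagonal matrix $N\in\mathbb M_{m,n}$ and a vector $h\in\mathbb R^n$ by
$$N=\operatorname{diag}\big(H^+_{\alpha_1\alpha_1},\dots,H^+_{\alpha_t\alpha_t},H_{\hat\beta\beta}\big),\qquad h=\big(\lambda(H^+_{\alpha_1\alpha_1}),\dots,\lambda(H^+_{\alpha_t\alpha_t}),\sigma(H_{\hat\beta\beta})\big).$$
If $r=n$, the last block has no columns and only contributes $m-n$ zero rows. The next result realizes $H-N$ as the velocity of a rotation of $X$. It also recovers the known formula for the directional derivative $\sigma'(X;H)$; see [8, Section 5.1].

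**Proposition 3.2** (The Rotation Associated with a Direction). *There are skew-symmetric matrices $A,B$ such that the operator $LZ=AZ-ZB$ on $\mathbb M_{m,n}$ satisfies*
$$H=LX+N,\qquad\langle LY,X\rangle=0,\qquad\langle LY,LX\rangle=\langle LY,H\rangle=q(H).\tag{3.2}$$
*Moreover, as $\tau\downarrow0$, uniformly in $E\in\mathbb M_{m,n}$,*
$$\left\|\frac{\sigma(X+\tau E)-x}{\tau}-h\right\|\le\|E-H\|+O(\tau).\tag{3.3}$$
*In particular, $h=\sigma'(X;H)$.*

*Proof.* Set
$$S_{js}=\frac{H^+_{js}}{x_s-x_j},\quad T_{js}=\frac{H^-_{js}}{x_s+x_j}\quad(j,s\le n),\qquad R_{js}=\frac{H_{js}}{x_s}\quad(s\le n<j).$$
The matrices $S$ and $T$ are skew-symmetric, and hence so are
$$A=\begin{bmatrix}S+T&-R^T\\R&0\end{bmatrix},\qquad B=S-T.$$
For $z\in\mathbb R^n$, direct multiplication gives
$$(L\operatorname{diag}(z))_{js}=\begin{cases}\dfrac{z_s-z_j}{x_s-x_j}H^+_{js}+\dfrac{z_s+z_j}{x_s+x_j}H^-_{js},&j\le n,\\[3mm]\dfrac{z_s}{x_s}H_{js},&j>n.\end{cases}$$
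Taking $z=x$ gives $LX=H-N$. Now take $z=y$. The two terms in the first line are symmetric and skew-symmetric in $(j,s)$, respectively, so $\langle LY,H\rangle=q(H)$ by (3.1). Also, $LY$ is skew-symmetric on each block $\alpha_i\times\alpha_i$ and vanishes on $\hat\beta\times\beta$. It is therefore orthogonal to $X$ and to $N$, which proves (3.2).

The map $e^{\tau L}Z=e^{\tau A}Ze^{-\tau B}$ multiplies $Z$ by orthogonal matrices, so it preserves singular values and inner products. By (3.2),
$$e^{\tau L}(X+\tau N)=X+\tau H+O(\tau^2).\tag{3.4}$$
The diagonal blocks of $X+\tau N$ are $\mu_iI+\tau H^+_{\alpha_i\alpha_i}$ and $\tau H_{\hat\beta\beta}$. Hence $\sigma(X+\tau N)=x+\tau h$ for small $\tau>0$. Since $\sigma$ is $1$-Lipschitz, (3.3) follows from (3.4). ∎

When $H$ is critical, $N$ can be diagonalized without disturbing $X$ or $Y$.

**Proposition 3.3** (Critical Directions). *We have $Y\in\hat\partial F(X)$. If $H\in K_F(X,Y)$, then $h\in K_f(x,y)$, and there are orthogonal matrices $\bar U,\bar V$ with*
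$$X=\bar U\operatorname{diag}(x)\bar V^T,\qquad Y=\bar U\operatorname{diag}(y)\bar V^T,\qquad N=\bar U\operatorname{diag}(h)\bar V^T.\tag{3.5}$$

*Proof.* For every $H$,
$$\mathrm dF(X)(H)\ge\mathrm df(x)(h)\ge\langle y,h\rangle\ge\langle Y,N\rangle=\langle Y,H\rangle.$$
The first inequality follows from (3.3) and the second from (A). The third is the sum of Fan's inequalities for the pairs $(Y_{\alpha_i\alpha_i},H^+_{\alpha_i\alpha_i})$ and von Neumann's inequality for $(Y_{\hat\beta\beta},H_{\hat\beta\beta})$. The equality holds because $N$ and $H$ have the same diagonal. Thus $Y\in\hat\partial F(X)$.

If $H$ is critical, equality holds throughout. Then $h\in K_f(x,y)$, and Lemma 2.2 supplies orthogonal matrices $Q_1,\dots,Q_t$ and $(Q',Q'')$ giving simultaneous ordered decompositions of these pairs. (If $r=n$, take $Q'=I$ and omit $Q''$.) Put
$$\bar U=\operatorname{diag}(Q_1,\dots,Q_t,Q'),\qquad\bar V=\operatorname{diag}(Q_1,\dots,Q_t,Q'').$$
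This gives (3.5) for $Y$ and $N$. It also holds for $X$, whose blocks are $\mu_iI$ and $0$. ∎

## 4 Second Subderivatives of Orthogonally Invariant Matrix Functions

We now compare the second-order difference quotients of $F$ and $f$. For brevity, write $\Delta^2_\tau F$ for $\Delta^2_\tau F(X\mid Y)$ and $\Delta^2_\tau f$ for $\Delta^2_\tau f(x\mid y)$.

**Proposition 4.1** (Comparison of Difference Quotients). *Let $H\in K_F(X,Y)$, $h=\sigma'(X;H)$ and $\tau_k\downarrow0$.*

(i) *For every sequence $H_k\to H$ there are $h_k\to h$ such that*
$$\Delta^2_{\tau_k}F(H_k)\ge\Delta^2_{\tau_k}f(h_k)+q(H)+o(1).$$

(ii) *For every sequence $h_k\to h$ there are $H_k$ with $\|H_k-H\|\le\|h_k-h\|+O(\tau_k)$ such that*
$$\Delta^2_{\tau_k}F(H_k)=\Delta^2_{\tau_k}f(h_k)+q(H)+o(1).$$

*Proof.* Take $L$ from Proposition 3.2 and $\bar U,\bar V$ from Proposition 3.3. Write
$$X_k=X+\tau_kH_k,\qquad z_k=x+\tau_kh_k,\qquad Y_k=e^{\tau_kL}Y.$$

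In case (i), define $h_k$ by $z_k=\sigma(X_k)$. Then $h_k\to h$ by (3.3).

In case (ii), define $H_k$ by
$$X_k=e^{\tau_kL}\big(\bar U\operatorname{diag}(z_k)\bar V^T\big).$$
By (3.5), this matrix is at distance $\tau_k\|h_k-h\|$ from $e^{\tau_kL}(X+\tau_kN)$. The bound on $\|H_k-H\|$ then follows from (3.4).

In both cases $F(X_k)=f(z_k)$, by (2.3). Since also $F(X)=f(x)$ and $\langle Y,X\rangle=\langle y,x\rangle$, we have the identity
$$\Delta^2_{\tau_k}F(H_k)=\Delta^2_{\tau_k}f(h_k)+\frac{\langle y,z_k\rangle-\langle Y_k,X_k\rangle}{\frac12\tau_k^2}+\frac{\langle Y_k-Y,X_k\rangle}{\frac12\tau_k^2}.\tag{4.1}$$

In case (i), the first fraction is nonnegative by von Neumann's inequality, because $\sigma(Y_k)=y$ and $\sigma(X_k)=z_k$. In case (ii) it is zero, because $Y_k$ and $X_k$ are the images of $\operatorname{diag}(y)$ and $\operatorname{diag}(z_k)$ under the same linear isometry.

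For the second fraction, expand the exponential and use $L^*=-L$:
$$\langle Y_k-Y,X_k\rangle=\tau_k\langle LY,X\rangle+\tau_k^2\langle LY,H_k\rangle-\tfrac12\tau_k^2\langle LY,LX\rangle+O(\tau_k^3).$$
By (3.2) and $H_k\to H$, the second fraction tends to $2q(H)-q(H)=q(H)$. ∎

The main theorem follows by taking limits.

**Theorem 4.2** (Second Subderivatives). *Let $f\colon\mathbb R^n\to[-\infty,+\infty]$ be absolutely symmetric, let $F=f\circ\sigma$, and let $F(X)$ be finite. Suppose that $Y\in\partial F(X)$ or, more generally, that (A) holds. Define $q$ by (2.4) with any $(U,V)\in\mathcal O^{m,n}(X)\cap\mathcal O^{m,n}(Y)$.*

(i) *For every $H\in K_F(X,Y)$,*
$$\mathrm d^2F(X\mid Y)(H)=\mathrm d^2f(\sigma(X)\mid\sigma(Y))(\sigma'(X;H))+q(H).\tag{4.2}$$
*For all other $H$, the left side is $+\infty$.*

(ii) *If $f$ is parabolically regular at $\sigma(X)$ for $\sigma(Y)$, then $F$ is parabolically regular at $X$ for $Y$.*

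(iii) *If $f$ is twice epi-differentiable at $\sigma(X)$ for $\sigma(Y)$, then $F$ is twice epi-differentiable at $X$ for $Y$.*

*Proof.* By Lemma 2.3 and Proposition 3.3, (A) holds and $Y\in\hat\partial F(X)$. Lemma 2.1(i) therefore disposes of the noncritical directions. Let $H\in K_F(X,Y)$, so that $h=\sigma'(X;H)\in K_f(x,y)$.

(i) Apply Proposition 4.1(i) to sequences $(\tau_k,H_k)$ attaining $\mathrm d^2F(X\mid Y)(H)$. This gives "$\ge$" in (4.2). Apply Proposition 4.1(ii) to sequences $(\tau_k,h_k)$ attaining $\mathrm d^2f(x\mid y)(h)$. This gives "$\le$".

(ii) Proposition 4.1(ii) turns a sequence $h_k=h+O(\tau_k)$ into a sequence $H_k=H+O(\tau_k)$. By Lemma 2.1(ii), the parabolic regularity of $f$, and (4.2),
$$\mathrm d^2_{\rm p}F(X\mid Y)(H)\le\mathrm d^2_{\rm p}f(x\mid y)(h)+q(H)=\mathrm d^2f(x\mid y)(h)+q(H)=\mathrm d^2F(X\mid Y)(H).$$
The reverse inequality is part of Lemma 2.1(ii).

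(iii) Fix $\tau_k\downarrow0$. By Proposition 4.1(ii), condition (2.1) for $f$, and (4.2),
$$\inf_{H_k\to H}\limsup_k\Delta^2_{\tau_k}F(H_k)\le\inf_{h_k\to h}\limsup_k\Delta^2_{\tau_k}f(h_k)+q(H)\le\mathrm d^2F(X\mid Y)(H).$$
This is (2.1) for $F$. ∎

The next statement contains Theorem 5.6 and Proposition 5.7 of [4]. Those results assume in addition that $f$ is convex, lower semicontinuous, and locally Lipschitz continuous relative to its domain.

**Corollary 4.3** (The Theorem of He, Kan and Song). *Let $f$ be absolutely symmetric and let $Y\in\partial(f\circ\sigma)(X)$. Suppose that $f$ is parabolically epi-differentiable at $\sigma(X)$ and parabolically regular there for $\sigma(Y)$. Then $f\circ\sigma$ is parabolically regular and twice epi-differentiable at $X$ for $Y$, and (4.2) holds for every $H\in K_{f\circ\sigma}(X,Y)$.*

*Proof.* By Theorem 4.2 and Lemma 2.1(i), it remains only to check (2.1) for $f$ at $w\in K_f(x,y)$ (cf. [10, Theorem 3.8]). Fix $\tau_k\downarrow0$. For each $z$, parabolic epi-differentiability and (2.2) give $z_k\to z$ with
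$$\Delta^2_{\tau_k}f(w+\tfrac12\tau_kz_k)\to\mathrm d^2f(x)(w\mid z)-\langle y,z\rangle.$$
Taking the infimum over $z$ bounds the left side of (2.1) by $\mathrm d^2_{\rm p}f(x\mid y)(w)=\mathrm d^2f(x\mid y)(w)$. ∎

As an application, we obtain the optimality conditions of [4, Theorem 5.8] without its Lipschitz and parabolic assumptions.

**Corollary 4.4.** *In problem (P), suppose that $Y=-\nabla\psi(X)\in\partial F(X)$. For $H\in K_F(X,Y)$ put*
$$\Theta(H)=\nabla^2\psi(X)(H,H)+\mathrm d^2f(x\mid y)(\sigma'(X;H))+q(H).$$

(i) *If $X$ is a local minimizer, then $\Theta\ge0$ on $K_F(X,Y)$.*

(ii) *We have $\Theta>0$ on $K_F(X,Y)\setminus\{0\}$ if and only if there is $c>0$ such that $(\psi+F)(Z)\ge(\psi+F)(X)+c\|Z-X\|^2$ for all $Z$ near $X$.*

*Proof.* The function $g=\psi+F$ is proper and $0\in\hat\partial g(X)$. By Taylor's formula for $\psi$ and Theorem 4.2(i), $\mathrm d^2g(X\mid0)$ equals $\Theta$ on $K_F(X,Y)$ and $+\infty$ elsewhere. By [12, Theorem 13.24], $\mathrm d^2g(X\mid0)$ is nonnegative at a local minimizer, and its positivity away from $0$ is equivalent to quadratic growth. ∎

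The formula simplifies when the epigraph of $f$ is a convex polyhedron. This case includes the nuclear, spectral and Ky Fan norms.

**Corollary 4.5.** *Let $f$ be absolutely symmetric and polyhedral, and let $Y\in\partial F(X)$. Then $F$ is parabolically regular and twice epi-differentiable at $X$ for $Y$. Its second subderivative equals $q$ on $K_F(X,Y)$ and $+\infty$ elsewhere.*

*Proof.* Since $y\in\partial f(x)$, we have $\Delta^2_\tau f\ge0$. For $w\in K_f(x,y)$ and small $\tau>0$, polyhedrality gives $f(x+\tau w)=f(x)+\tau\,\mathrm df(x)(w)$, that is, $\Delta^2_\tau f(w)=0$. The constant sequence $w_k=w$ therefore shows that $\mathrm d^2f(x\mid y)(w)=\mathrm d^2_{\rm p}f(x\mid y)(w)=0$ and that (2.1) holds. Now apply Theorem 4.2. ∎

**Remark 4.6.** Theorem 4.2 extends to every $Y\in\hat\partial F(X)$, with $f$ possibly nonconvex. By [7, Theorem 7.1], such a matrix has the form $Y=U\operatorname{diag}(y)V^T$ with $(U,V)\in\mathcal O^{m,n}(X)$ and $y\in\hat\partial f(x)$, where $y$ need no longer equal $\sigma(Y)$. After a signed permutation fixing $x$, we may assume that $y$ is nonincreasing on each $\alpha_i$, and nonincreasing and nonnegative on $\beta$.

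For large $c$ we then have $\sigma(Y+cX)=y+cx$, so (A) holds for $f+\frac c2\|\cdot\|^2$ and $Y+cX$. This substitution preserves the critical cones and adds $c\|\cdot\|^2$ to both difference quotients. By (3.1), it adds $c(\|H\|^2-\|N\|^2)=c(\|H\|^2-\|h\|^2)$ to $q(H)$. The added terms cancel in (4.2). Hence all three assertions of Theorem 4.2 hold with $y$ and $\operatorname{diag}(y)$ in place of $\sigma(Y)$ and $\Sigma(Y)$.

## 5 Conclusion

Identity (4.1) splits the second-order difference quotient of $f\circ\sigma$ into the quotient of $f$, the gap in von Neumann's inequality, and a smooth term produced by rotating the subgradient. Along a critical direction the gap can be made exactly zero, and the smooth term tends to $q(H)=\langle LY,LX\rangle$. The formula for the second subderivative, parabolic regularity and twice epi-differentiability all follow from these two facts. The functions $f\circ\sigma$ and $f$ are compared only at points where their values coincide, which is why no continuity of $f$ is required.
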